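\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\st}{\mathsf{stop}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\bp}{\mathbf{p}}

\title{Convergent Distributional Control Is Q-Learning on the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional reinforcement learning (DistrRL) learns the law of the return and acts greedily with respect to its mean. Its instability in control is usually attributed to ties between optimal actions, and is thought to leave the means unharmed. We determine which tabular DistrRL algorithms really solve the control problem. Among all smooth, locally consistent stochastic update rules that can vary the variance at a fixed mean, convergence in every Markov decision process (MDP) holds \emph{if and only if} the mean follows Q-learning to first order, up to a positive stepsize factor. Every other rule fails on a two-state MDP with a unique optimal policy, where its greedy policy is suboptimal almost all of the time. We also settle the convergence of quantile Q-learning, the tabular form of QR-DQN, in the negative. For every discount factor, there is a single three-state MDP on which it oscillates forever with high probability for small stepsizes, with an error that does not vanish as the number of quantiles grows. With one-step targets, the error of the same update does vanish, in every MDP.
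\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent looks for a policy that maximizes its expected return. For finitely many states and actions, Q-learning solves this control task: its estimates converge almost surely to the optimal values \citep{tsitsiklis}. Distributional RL (DistrRL) replaces each scalar estimate by a probability distribution \citep{c51,book}. An algorithm then consists of a parametric family of distributions and a rule that moves the parameters towards a sampled target. \textsc{C51} uses softmax probabilities and the Kullback--Leibler (KL) loss, \textsc{QR-DQN} uses atoms and the quantile loss \citep{qr}, and \textsc{MMDQN} uses atoms and a kernel loss \citep{mmd}. All three choose actions by comparing means. The basic question about such an algorithm is whether it keeps the guarantee of Q-learning in the tabular case.

\paragraph{Related work.}
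Policy evaluation is well understood. Convergence was proved by \citet{cdrl} for categorical mixture updates and by \citet{qtd} for quantile updates, and finite-sample bounds are available \citep{kaya,cheng}. \citet{kastner} prove the convergence of a preconditioned KL update.

Much less is known about control. \citet{c51} showed that the distributional optimality operator is not a contraction and may have no fixed point. \citet{cdrl} proved that the categorical mixture update converges when the optimal policy is unique, and left gradient updates open. \citet{onestep} removed the uniqueness assumption by keeping only the randomness of the first transition. In both of these algorithms the means are the iterates of Q-learning. \citet{lyle} studied this equivalence and showed that it holds for some update rules and not for others. We prove that the first-order form of this equivalence is \emph{necessary} for convergence in control. For the quantile update, we know of no published convergence theorem or counterexample with mean-greedy action selection.

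\paragraph{Contributions.}
\begin{itemize}
\item We characterize the regular update rules that converge in control. They are those whose mean follows Q-learning to first order. Every other rule fails with two states, two actions and a unique optimal policy (Theorem~\ref{th:main}).
\item We show that quantile Q-learning can fail from the zero initialization, for every discount factor $\gamma$ and every large number of quantiles. The returns lie in $[-2,1]$, and the greedy policy loses at least $\gamma/8$ infinitely often (Theorem~\ref{th:qr}).
\item We show that the one-step targets of \citet{onestep} repair the quantile update (Theorem~\ref{th:os}).
\end{itemize}
Section~\ref{sec:back} gives the background and Section~\ref{sec:rules} defines update rules. Section~\ref{sec:conv} states the characterization and Section~\ref{sec:qr} treats quantile algorithms. All proofs are in the appendix.

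\paragraph{Notations.}
We fix a compact interval $I$ of length $|I|>0$ and write $\mathcal P(I)$ for the probability measures on $I$. The Dirac measure at $z$ is $\delta_z$, and $f_{r,\gamma\#}\nu$ is the image of $\nu$ under $z\mapsto r+\gamma z$. For a function $\psi(\theta,z)$ we put $\psi(\theta,\nu)=\int\psi(\theta,z)\,\nu(dz)$. Finally, $(y)_+=\max(y,0)$ and $\ind\{\cdot\}$ is an indicator.

\section{Background on distributional reinforcement learning}\label{sec:back}

\subsection{Markov decision process}
A Markov decision process (MDP) has finite sets $\mathcal X$ of states and $\mathcal A$ of actions, and a discount factor $\gamma\in(0,1)$. Taking action $a$ in state $x$ produces a reward and a next state $(r,x')\sim P(\cdot|x,a)$. The value $x'=\dagger\notin\mathcal X$ ends the episode. Rewards lie in $I$ when $x'=\dagger$ and in $(1-\gamma)I$ otherwise, so all returns lie in $I$. With the convention $Q(\dagger,\cdot)=0$, the operator
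\[
(TQ)(x,a)=\E\bigl[r+\gamma\max_{a'}Q(x',a')\bigr]
\]
is a monotone $\gamma$-contraction in $\|\cdot\|_\infty$, with fixed point $Q^*$. A policy is optimal exactly when it is greedy for $Q^*$. We write $V^\pi$ for the value function of a policy $\pi$, and $V^*$ for the optimal one.

\subsection{The distributional Bellman operator}
Let $\eta=(\eta^{(x,a)})$ be a table of distributions, let $Q$ be its table of means, and let $\pi$ be a deterministic policy that is greedy for $Q$. A transition $(r,x')$ from $(x,a)$ gives the sampled target
\begin{equation}\label{eq:target}
\widehat\eta=f_{r,\gamma\#}\,\eta^{(x',\pi(x'))}\quad\text{if }x'\ne\dagger,\qquad \widehat\eta=\delta_r\quad\text{if }x'=\dagger .
\end{equation}
The distributional optimality operator is $(\mathcal T\eta)^{(x,a)}=\E[\widehat\eta]$. The table of means of $\mathcal T\eta$ is $TQ$.

\subsection{Instability of distributional control}
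When two means cross, the shape of $\mathcal T\eta$ jumps. If there are several optimal policies, such jumps can prevent the iterates of $\mathcal T$ from converging \citep{c51,onestep}. The means of those iterates still converge to $Q^*$. A learning algorithm, however, takes only a small step towards its target, and the effect of that step on the mean may depend on the shape of the target. This dependence is the subject of the paper.

\section{Distributional update rules}\label{sec:rules}

\subsection{Formal definitions}

\begin{definition}[\textsc{Update rule}]
An update rule consists of an open subset $\Theta$ of a Euclidean space, a family $(\nu_\theta)_{\theta\in\Theta}$ in $\mathcal P(I)$ with means $q(\theta)$, and a vector field $\psi(\theta,z)$ indexed by $z\in I$. Given a target $\eta$ and a stepsize $\alpha$, it replaces $\theta$ by $\theta+\alpha\psi(\theta,\eta)$. The rule is \emph{regular} if the following hold.
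\begin{enumerate}[(R1)]
\item \emph{Smoothness.} The map $\theta\mapsto\nu_\theta$ is weakly continuous, $q$ is $C^2$ with $\nabla q\neq0$ everywhere, and $\psi$ and $\partial_\theta\psi$ are continuous on $\Theta\times I$.
\item \emph{Local consistency.} For each $\theta$ we have $\psi(\theta,\nu_\theta)=0$, and all eigenvalues of the Jacobian of $\psi(\cdot,\nu_\theta)$ at $\theta$ have negative real part.
\item \emph{Free variance.} For each $\theta$, the family contains distributions of mean $q(\theta)$ with strictly smaller and with strictly larger variance than $\nu_\theta$.
\end{enumerate}
The rule is \emph{unbiased} if $\psi(\theta,\eta)=0$ implies that $\eta$ has mean $q(\theta)$.
\end{definition}

The update is affine in the target, which is what allows a sampled target to stand in for $\mathcal T\eta$. Condition (R2) says that a fixed, representable target can be learned from a nearby start. Condition (R3) says that the family carries more than a mean.

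\begin{definition}[\textsc{Mean drift}]
The mean drift of a rule is $D(\theta,z)=\nabla q(\theta)\cdot\psi(\theta,z)$. The rule is \emph{mean-linear} if there is a continuous function $\beta>0$ with
\begin{equation}\label{eq:ml}
D(\theta,z)=\beta(\theta)\,\bigl(z-q(\theta)\bigr)\qquad\text{for all }\theta\in\Theta,\ z\in I .
\end{equation}
It has \emph{positive feedback at $\gamma$} if there are $r\in(1-\gamma)I$ and $\theta^\circ,\theta'\in\Theta$ with $q(\theta^\circ)=q(\theta')$ and
\begin{equation}\label{eq:pf}
D(\theta^\circ,f_{r,\gamma\#}\nu_{\theta^\circ})>D(\theta^\circ,f_{r,\gamma\#}\nu_{\theta'}) .
\end{equation}
\end{definition}

Under \eqref{eq:ml}, the mean makes a Q-learning step of size $\alpha\beta(\theta)$, up to $O(\alpha^2)$. Under \eqref{eq:pf}, an action that has just become greedy pushes its own estimate further up, although the mean of its target has not changed.

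\begin{example}\label{ex}
Let $z_1<\dots<z_K$ with $K\ge3$ and $I=[z_1,z_K]$. Let $\Pi(z)$ be the probability vector that splits $\delta_z$ between its two neighbouring grid points and has mean $z$. The first four rules of Table~\ref{tab} use $\nu_\theta=\sum_k\bp_k\delta_{z_k}$. In the first, $\theta=\bp$ ranges over the open simplex. In the next three, $\bp=\operatorname{softmax}(\theta)$ with $\sum_k\theta_k=0$. Here $S=\operatorname{diag}(\bp)-\bp\bp^\top$, which is invertible on sum-zero vectors, and $\Gamma_{jk}=-|z_j-z_k|/2$. The last rule uses $N\ge2$ equally weighted atoms $\theta_1<\dots<\theta_N$ in the interior of $I$, and a Gaussian kernel $k(\cdot)$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Rule & $\psi(\theta,z)$ & Mean-linear\\\hline
Categorical mixture & $\Pi(z)-\bp$ & yes\\
Softmax, KL loss, natural gradient & $S^{-1}(\Pi(z)-\bp)$ & yes\\
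Softmax, KL loss & $\Pi(z)-\bp$ & no\\
Softmax, Cram\'er loss & $S\Gamma(\Pi(z)-\bp)$ & no\\
Atoms, kernel loss & $\bigl(k'(\theta_i-z)-\frac1N\sum_jk'(\theta_i-\theta_j)\bigr)_i$ & no\\\hline
\end{tabular}
\caption{Five regular update rules.}\label{tab}
\end{table}

\subsection{Main properties}

\begin{proposition}[\textsc{Alternative}]\label{pr:alt}
A regular rule is either mean-linear or has positive feedback at some $\gamma\in(0,1)$, and not both.
\end{proposition}

\begin{proposition}[\textsc{Examples}]\label{pr:ex}
The rules of Table~\ref{tab} are regular, and the first four are unbiased. The first two are mean-linear. The last three have positive feedback at every $\gamma\in(0,1)$.
\end{proposition}

\section{DistrRL algorithms for control}\label{sec:conv}

\subsection{Tabular distributional Q-learning}
Each rule defines a control method, Algorithm~\ref{alg}. Ties may be broken in any way that depends only on the past.

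\begin{algorithm}[ht]
\caption{Tabular distributional Q-learning (step $t$)}\label{alg}
\begin{algorithmic}
\REQUIRE parameters $\theta_t(x,a)$ and stepsizes $\alpha_t(x,a)\in[0,1]$ for all $(x,a)$
\STATE Set $\eta_t^{(x,a)}=\nu_{\theta_t(x,a)}$ and $Q_t(x,a)=q(\theta_t(x,a))$, and let $\pi_t$ be greedy for $Q_t$
\FOR{each $(x,a)$ with $\alpha_t(x,a)>0$}
\STATE Draw a fresh transition from $(x,a)$ and form the target $\widehat\eta$ by \eqref{eq:target}
\STATE $\theta_{t+1}(x,a)\gets\theta_t(x,a)+\alpha_t(x,a)\,\psi(\theta_t(x,a),\widehat\eta)$
\ENDFOR
\ENSURE $\theta_{t+1}$, with the other entries unchanged
\end{algorithmic}
\end{algorithm}

Our positive results hold under the usual Robbins--Monro conditions.

\begin{assumption}\label{as:rm}
The stepsizes of step $t$ are chosen before its transitions are drawn. Almost surely, $\sum_t\alpha_t(x,a)=\infty$ and $\sum_t\alpha_t(x,a)^2<\infty$ for all $(x,a)$.
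\end{assumption}

Our negative results do not exploit this freedom of scheduling. By \emph{standard sampling} we mean that a deterministic sequence $\alpha_t\in(0,1]$ with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ is used in one of two ways. Either every step updates all pairs, or every step updates one pair drawn uniformly and independently. We measure how often the greedy policy is optimal by
\[
\operatorname{freq}=\limsup_{t\to\infty}\frac{\sum_{k<t}\alpha_k\ind\{\pi_k\text{ is optimal}\}}{\sum_{k<t}\alpha_k}.
\]

\subsection{Convergence analysis}
Let $\mathcal B$ be the event that all parameters remain in a compact subset of $\Theta$.

\begin{theorem}[\textsc{Characterization}]\label{th:main}
Run Algorithm~\ref{alg} with a regular rule.
\begin{enumerate}[(i)]
\item Suppose that the rule is mean-linear. In every MDP and under Assumption~\ref{as:rm}, almost surely on $\mathcal B$, we have $Q_t\to Q^*$ and $\pi_t$ is optimal for all large $t$.
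\item Suppose that it is not. Let $\gamma$ be any discount factor at which it has positive feedback, and let $\delta>0$. There exist an MDP with discount factor $\gamma$, two states, two actions and a unique optimal policy, a table $\theta^{\rm in}$, and a constant $C$ with the following property. Under standard sampling,
\[
\mathbb P\bigl(\mathcal B\text{ and }\operatorname{freq}\le\delta\bigr)\ \ge\ 1-C\Bigl(\sum_t\alpha_t^2+\|\theta_0-\theta^{\rm in}\|^2\Bigr).
\]
If $\delta<1$, then $Q_t\not\to Q^*$ on this event. If the rule is also unbiased, then almost surely on this event $\theta_t$ has no limit.
\end{enumerate}
\end{theorem}

The probability in (ii) is close to one when, for instance, $\theta_0=\theta^{\rm in}$ and $\alpha_t=1/(t+n)$ with $n$ large. The event $\mathcal B$ only excludes a degenerating parametrization, and the failure in (ii) occurs inside it.

It is not surprising that a biased rule can rank two actions wrongly. The main content of (ii) concerns unbiased rules, for which every equilibrium has the means $Q^*$. In the construction, the greedy policy is optimal only while a certain estimate lies in a narrow band around its true value. When the estimate enters the band, a greedy action changes and the target changes shape. Positive feedback then drives the estimate out on the other side. This is the mechanism of a relaxation oscillator \citep{vdp}, in the relay form studied by \citet{tsypkin}.

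The theorem also indicates a repair. Replacing $\psi$ by
\begin{equation}\label{eq:fix}
\psi(\theta,z)+\bigl(z-q(\theta)-D(\theta,z)\bigr)\,\nabla q(\theta)/\|\nabla q(\theta)\|^2
\end{equation}
makes a rule mean-linear with $\beta=1$. Conclusion (i) then holds, because its proof uses only (R1) and \eqref{eq:ml}.

\section{Quantile algorithms}\label{sec:qr}

\subsection{Quantile Q-learning}
The quantile rule of \citet{qr} uses $\nu_\theta=\frac1N\sum_i\delta_{\theta^i}$ with $\theta\in\mathbb R^N$, the levels $\tau_i=\frac{2i-1}{2N}$, and
\begin{equation}\label{eq:qr}
\psi_i(\theta,z)=\tau_i-\ind\{z<\theta^i\}.
\end{equation}
Its Huber version with parameter $h>0$ is
\[
\psi_i(\theta,z)=|\tau_i-\ind\{z<\theta^i\}|\cdot\operatorname{clip}_{[-1,1]}\bigl((z-\theta^i)/h\bigr).
\]
We regard \eqref{eq:qr} as the case $h=0$. Algorithm~\ref{alg} with this rule is \emph{quantile Q-learning}.

The rule \eqref{eq:qr} is neither smooth nor unbiased, but its bias is small. If $\theta^i$ is any $\tau_i$-quantile of $\eta\in\mathcal P(I)$ for each $i$, then
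\begin{equation}\label{eq:bias}
\Bigl|\frac1N\sum_i\theta^i-\int z\,\eta(dz)\Bigr|\le\frac{|I|}{2N}.
\end{equation}
Indeed, the error on each cell $(\frac{i-1}N,\frac iN)$ is at most $\frac1{2N}$ times the increase of the quantile function on that cell. Value iteration with quantile projections therefore has asymptotic error at most $|I|/(2N(1-\gamma))$. One would expect the learning algorithm to satisfy some bound that vanishes as $N$ grows. It does not.

\begin{theorem}[\textsc{Failure for all large $N$}]\label{th:qr}
Let $\gamma,\delta\in(0,1)$. There exist an MDP with discount factor $\gamma$, three states, two actions, returns in $[-2,1]$ and a unique optimal policy, and constants $N_0,C,h_0>0$, with the following property. For every $N\ge N_0$ and $h\in[0,h_0]$, run quantile Q-learning from $\theta_0=0$ under standard sampling. With probability at least $1-C\sum_t\alpha_t^2$:
\begin{enumerate}[(i)]
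\item $Q_t$ does not converge, $\pi_t$ changes infinitely often, and $\operatorname{freq}\le\delta$;
\item for infinitely many $t$, both $\|Q_t-Q^*\|_\infty\ge\gamma/8$ and $\|V^{\pi_t}-V^*\|_\infty\ge\gamma/8$.
\end{enumerate}
\end{theorem}

Neither the MDP nor the constant $C$ depends on $N$. Rescaling the rewards gives a counterexample for any prescribed Huber parameter.

\subsection{One-step quantile Q-learning}
Following \citet{onestep}, replace the target \eqref{eq:target} by the Dirac measure at $r+\gamma\max_{a'}Q_t(x',a')$. The update \eqref{eq:qr} becomes
\begin{equation}\label{eq:os}
\theta^i_{t+1}(x,a)=\theta^i_t(x,a)+\alpha_t(x,a)\Bigl(\tau_i-\ind\bigl\{r+\gamma\max_{a'}Q_t(x',a')<\theta^i_t(x,a)\bigr\}\Bigr).
\end{equation}
The means still do not follow Q-learning, but the target no longer jumps.

\begin{theorem}\label{th:os}
In every MDP, for every $N$ and every initialization, the iteration \eqref{eq:os} satisfies under Assumption~\ref{as:rm}
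\[
\limsup_{t\to\infty}\|Q_t-Q^*\|_\infty\le\frac{|I|}{2N(1-\gamma)}\qquad\text{almost surely.}
\]
\end{theorem}

One can also keep the full target and apply \eqref{eq:fix}, which adds a common shift to all atoms. Since $q$ is linear here, the means are then exactly the iterates of Q-learning.

\section{Conclusion}
Uniqueness of the optimal policy does not make distributional control stable. A regular rule that bootstraps whole distributions is reliable exactly when its mean ignores the shape of the target, and quantile Q-learning fails for the same reason at every fine resolution. Correcting the mean step restores convergence of the values. For quantiles, one-step targets restore accuracy as well. Our counterexamples are worst-case constructions with unoptimized constants, and they do not cover optimizers with memory such as Adam. How often the same feedback arises in deep agents is an empirical question that we leave open.

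\appendix

\section{Proof of Proposition~\ref{pr:alt}}

Under \eqref{eq:ml} the two sides of \eqref{eq:pf} are equal, so the two cases exclude each other. Suppose now that there is no positive feedback at any $\gamma$.

Fix $\theta$ and put $g=D(\theta,\cdot)$. Let $\theta'$ have the same mean, and put $v=\operatorname{Var}\nu_\theta-\operatorname{Var}\nu_{\theta'}$. For $r$ in any compact subset of the interior of $I$ and all small $\gamma$, we have $r\in(1-\gamma)I$, and hence
\[
\int g(r+\gamma z)\,(\nu_\theta-\nu_{\theta'})(dz)\le0 .
\]
Averaging over $r$, the same inequality holds for the convolution $\tilde g$ of $g$ with a narrow smooth probability density. By Taylor's formula, its left side is $\gamma^2v\,\tilde g''(r)/2+o(\gamma^2)$ as $\gamma\to0$. Thus $v\,\tilde g''(r)\le0$. By (R3) both signs of $v$ occur, so $\tilde g''=0$. Letting the density concentrate at $0$ shows that $g$ is affine on $I$.

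Since $D(\theta,\nu_\theta)=0$, we obtain \eqref{eq:ml} with some real $\beta(\theta)$, and $\beta$ is $C^1$ by (R1). Differentiate the identity
\[
\nabla q(\varphi)\cdot\psi(\varphi,\nu_\theta)=\beta(\varphi)\bigl(q(\theta)-q(\varphi)\bigr)
\]
at $\varphi=\theta$. This gives $\nabla q(\theta)^\top A=-\beta(\theta)\nabla q(\theta)^\top$, where $A$ is the Jacobian in (R2). So $-\beta(\theta)$ is an eigenvalue of $A$, and $\beta(\theta)>0$. \qed

\section{Proof of Proposition~\ref{pr:ex}}

Conditions (R1) and (R3) and the identity $\psi(\theta,\nu_\theta)=0$ are immediate. The five Jacobians in (R2) are
\[
-\mathrm{Id},\qquad-\mathrm{Id},\qquad-S,\qquad-S\Gamma S,\qquad \tfrac1N\bigl(k''(\theta_i-\theta_j)\bigr)_{i,j}.
\]
On sum-zero vectors, $S$ is positive definite. So is $\Gamma$, whose quadratic form is the squared Cram\'er distance. The last matrix is negative definite because the Fourier transform of $-k''$ is positive almost everywhere. This proves (R2). For the four categorical rules, $\psi(\theta,\eta)=0$ forces $\bp=\int\Pi\,d\eta$, which has the mean of $\eta$.

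Write $\mathbf z=(z_k)_k$, so that $\nabla q=S\mathbf z$ for the softmax. The first two rules have $D(\theta,z)=z-q(\theta)$. For the next two, $D(\theta,\cdot)$ is affine between grid points. Up to terms that depend only on $\theta$, they have respectively
\[
D(\theta,z_k)=\bp_k(z_k-q(\theta))\qquad\text{and}\qquad D(\theta,z)=-\tfrac12\sum_j(S^2\mathbf z)_j\,|z_j-z| .
\]
Let $\bp\to(\frac12,\frac12,0,\dots,0)$. In the first formula, the values at $z_1,z_2,z_3$ tend to a negative number, a positive number and zero. In the second, $(S^2\mathbf z)_2\to(z_2-z_1)/8$. In both cases there is a $\theta^\circ$ for which $D(\theta^\circ,\cdot)$ has a kink at $z_2$.

Take $r=(1-\gamma)z_2$, so that $f_{r,\gamma}$ contracts towards $z_2$. Let $\xi$ be the law on $\{z_1,z_3\}$ with mean $z_2$, and let $\nu_{\theta'}=\nu_{\theta^\circ}+s(\xi-\delta_{z_2})$ with $|s|$ small. The two sides of \eqref{eq:pf} differ by a nonzero multiple of $s$, so one sign of $s$ gives \eqref{eq:pf}.

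For the kernel rule, fix $\theta$. The function $g(z)=D(\theta,z)=\frac1N\sum_ik'(\theta_i-z)$ is analytic on $\mathbb R$ and positive for $z>\theta_N$, and both $g$ and $g'$ vanish at infinity. Suppose that there is no positive feedback at $\gamma$. Moving the first two atoms of $\theta'=\theta$ in opposite directions gives $g'(r+\gamma\theta_1)=g'(r+\gamma\theta_2)$ for $r\in(1-\gamma)I$. By analyticity $g'$ is periodic, hence zero. Then $g=0$, a contradiction. \qed

\section{Proof of Theorem~\ref{th:main}}

\subsection{Proof of part (i)}
We use a standard comparison argument, in the spirit of \citet{tsitsiklis}.

\begin{lemma}\label{le:drift}
Let $y_{t+1}=y_t+\alpha_td_t+n_t$, where $0\le\alpha_t\to0$, $\sum\alpha_t=\infty$, $(d_t)$ is bounded and $\sum n_t$ converges. Suppose that there is $\lambda>0$ such that, for all large $t$, $y_t>L$ implies $d_t\le-\lambda$. Then $\limsup y_t\le L$.
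\end{lemma}
\begin{proof}
The sequence $\tilde y_t=y_t+\sum_{k\ge t}n_k$ has increments $\alpha_td_t$. Given $\epsilon>0$, for large $t$ we have $|\tilde y_t-y_t|\le\epsilon$ and $|\alpha_td_t|\le\epsilon$. Above $L+\epsilon$, it decreases by at least $\lambda\alpha_t$. It therefore reaches $(-\infty,L+\epsilon]$ and afterwards never exceeds $L+2\epsilon$.
\end{proof}

On $\mathcal B$, Taylor's formula and \eqref{eq:ml} give, at each pair,
\[
Q_{t+1}=Q_t+\alpha_t\beta(\theta_t)(TQ_t-Q_t)+\alpha_t\beta(\theta_t)\xi_t+O(\alpha_t^2).
\]
Here $\xi_t$ is a martingale difference bounded by $|I|$, and $\beta(\theta_t)$ is bounded away from $0$ and $\infty$. The martingale term has finite predictable quadratic variation on $\mathcal B$, so its sum converges almost surely there.

Let $\overline Q=\limsup Q_t$ entrywise, and let $\epsilon>0$. Eventually $TQ_t\le T\overline Q+\epsilon$, so Lemma~\ref{le:drift} applies with $L=(T\overline Q)(x,a)+2\epsilon$. Hence $\overline Q\le T\overline Q$, and iterating $T$ gives $\overline Q\le Q^*$. Symmetrically, $\liminf Q_t\ge Q^*$. As there are finitely many actions, $\pi_t$ is eventually greedy for $Q^*$. \qed

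\subsection{A band in which trajectories cannot stay}

The next lemma is deterministic. Given positive numbers $\ba_t$ with $\sum\ba_t=\infty$, the \emph{duration} of a set $E$ of steps is $\sum_{t\in E}\ba_t$.

\begin{lemma}\label{le:band}
Let $J,\Lambda>0$, $0<c\le J^2/(1600\Lambda)$ and $\ba_t\le c/J$. Suppose that real sequences $Y_t^+,Y_t^-,w_t$ and a sequence $\sigma_t\in\{-1,0,1\}$ satisfy $Y_0^+\ge3c$ and the following conditions.
\begin{enumerate}[(a)]
\item $c\le Y_t^--Y_t^+\le3c$. Moreover, $Y^+_t\ge0$ if $\sigma_t=1$; $Y_t^+\le0\le Y_t^-$ if $\sigma_t=0$; and $Y_t^-\le0$ if $\sigma_t=-1$.
\item $|w_{t+1}-w_t|\le\Lambda\ba_t$.
\item $Y^\pm_{t+1}-Y^\pm_t=\ba_t(w_t+J\sigma_t+e_t^\pm)+n_t^\pm$ with $|e^\pm_t|\le J/8$. For all $t<t'$ and $E\subseteq\{-1,0,1\}$,
\[
\Bigl|\sum_{t\le k<t'}n_k^\pm\,\ind\{\sigma_k\in E\}\Bigr|\le c .
\]
\end{enumerate}
Then $\limsup_t\sum_{k<t}\ba_k\ind\{\sigma_k=0\}\big/\sum_{k<t}\ba_k\le136\Lambda c/J^2$.
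\end{lemma}

\begin{proof}
Put $\Delta=J/(8\Lambda)$. Then $c\le J\Delta/200$, and $w$ moves by less than $J/8$ in one step. Let
\[
\Psi_t=(Y_t^+)_++(-Y_t^-)_+ ,
\]
which vanishes when $\sigma_t=0$. The symmetry $(Y^+,Y^-,w,\sigma)\mapsto-(Y^-,Y^+,w,\sigma)$ preserves $\Psi$ and (a)--(c).

By (a), the numbers $\ind\{\sigma_t=1\}$, $\ind\{\sigma_t=-1\}$ and $\ind\{\sigma_t\ne1\}$ are subgradients of the convex function $(\cdot)_+$ at $Y_t^+$, $-Y_t^-$ and $-Y_t^+$ respectively. Suppose that $|w|\le3J/4$ on $[t,t')$. Summing the first two subgradient inequalities and using (c) gives
\begin{equation}\label{eq:psi}
\Psi_{t'}\ge\Psi_t+\frac J8\sum_{t\le k<t'}\ba_k\ind\{\sigma_k\neq0\}-2c .
\end{equation}

\emph{Step 1: if $|w_t|\le J/2$, then $\sigma_t\neq0$.}
If $|w|\le3J/4$ on all of $[0,t]$, then \eqref{eq:psi} gives $\Psi_t\ge c$. Otherwise let $t_1\ge1$ be minimal such that $|w|\le3J/4$ on $[t_1,t]$, and let $t_2$ be the first step from $t_1$ on with $|w|\le J/2$. Since $|w_{t_1}|\ge5J/8$, the interval $[t_1,t_2)$ has duration $L\ge\Delta$. On it $w$ has constant sign, and by symmetry we may assume $w<-J/2$.

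If the steps of this interval with $\sigma\ne0$ have duration at least $L/4$, then \eqref{eq:psi} gives $\Psi_{t_2}\ge J\Delta/32-2c$. If not, (c) gives
\[
Y^-_{t_1}-Y^-_{t_2}\ge\frac{3JL}8-\frac{JL}4-c\ge\frac{J\Delta}8-c .
\]
The left side is at most $\Psi_{t_1}+3c+\Psi_{t_2}$, which is at most $2\Psi_{t_2}+5c$ by \eqref{eq:psi}. Thus $\Psi_{t_2}\ge J\Delta/16-3c$. In both cases, \eqref{eq:psi} on $[t_2,t)$ gives $\Psi_t\ge J\Delta/32-5c>0$.

\emph{Step 2: visits to $\sigma=0$ are short.}
Let $\sigma_t=\sigma_{t'}=0$, where $[t,t')$ has duration at most $\Delta$. By Step 1 and symmetry we may assume $w_t<-J/2$, so that $w\le-3J/8$ on $[t,t']$. The third subgradient inequality gives
\[
3c\ge(-Y^+_{t'})_+\ge\frac J4\sum_{t\le k<t'}\ba_k\ind\{\sigma_k\ne1\}-c .
\]
The steps of $[t,t']$ with $\sigma=0$ therefore have duration at most $17c/J$. Grouping the steps $t$ by the integer part of $\Delta^{-1}\sum_{k<t}\ba_k$ gives the bound $17c/(J\Delta)=136\Lambda c/J^2$.
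\end{proof}

\subsection{Proof of part (ii)}

Under standard sampling, let $\ba_t$ be $\alpha_t$ times the probability that a given pair is updated. From now on, conditional expectations are taken before the pair and the transitions of step $t$ are drawn.

\paragraph{The MDP.}
Take $r,\theta^\circ,\theta'$ from \eqref{eq:pf}, and let $q^\circ$ be the common mean. The function $d(\theta,\varphi)=D(\theta,f_{r,\gamma\#}\nu_\varphi)$ is continuous. Put $d_1=d(\theta^\circ,\theta^\circ)$, $d_0=d(\theta^\circ,\theta')$ and $g=d_1-d_0>0$.

By (R2) and Lyapunov's equation, each $\bar\theta\in\Theta$ has an inner product and a $\lambda>0$ such that
\begin{equation}\label{eq:lyap}
\langle\theta-\varphi,\ \psi(\theta,\nu_{\bar\theta})-\psi(\varphi,\nu_{\bar\theta})\rangle\le-\lambda\|\theta-\varphi\|^2\qquad\text{for }\theta,\varphi\text{ near }\bar\theta .
\end{equation}
Use the inner product of $\theta^\circ$. Choose a closed ball $B\subset\Theta$ centred at $\theta^\circ$ on which \eqref{eq:lyap} holds, and an open neighbourhood $B'$ of $\theta'$. Take them so small that $|d-d_1|\le g/32$ on $B\times B$ and $|d-d_0|\le g/32$ on $B\times B'$. Let $B_0$ be the ball concentric with $B$ of half its radius, and pick $\theta^1\in B_0$ with $q(\theta^1)>q^\circ$.

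For $\eta\in\mathcal P(I)$ put $G_\eta=(1-p)\psi(\cdot,\nu_{\theta^\circ})+p\,\psi(\cdot,\eta)$. The maps $\psi(\cdot,\eta)$ are bounded and Lipschitz on $B$, uniformly in $\eta$. So for small $p>0$ and all $\eta$,
\begin{equation}\label{eq:mono}
\langle\theta-\varphi,G_\eta(\theta)-G_\eta(\varphi)\rangle\le0\ \text{ on }B\times B,\qquad\langle\theta-\theta^\circ,G_\eta(\theta)\rangle\le0\ \text{ on }B\setminus B_0 .
\end{equation}
For $c>0$ define $q^*$ by
\[
q^*=(1-p)q^\circ+p\bigl(r+\gamma(q^*+c/2)\bigr).
\]
Then $q^*\to q^\circ$ as $p,c\to0$. Since $\nabla q(\theta')\ne0$, we can fix $p$ so that \eqref{eq:mono} holds and, for all small $c$, there are $\theta^\pm\in B'$ with $q(\theta^\pm)=q^*\pm c$, and $q(\theta^1)\ge q^*+5c$.

Put $J=pg/2$. The function $D(\cdot,\nu_{\theta^\circ})$ is Lipschitz on $B$, and $\alpha_t\le4\ba_t$. Hence there is $\Lambda$, independent of $c$, such that an update within $B$ changes this function by at most $\Lambda\ba_t$. Fix a small $c$ with $c\le J^2/(1600\Lambda)$ and $136\Lambda c/J^2\le\delta$.

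The MDP has states $x_+,x_-$ and two actions.
\begin{itemize}
\item In $x_\pm$, action $\st$ ends the episode with a reward drawn from $\nu_{\theta^\pm}$.
\item In either state, action $\go$ ends the episode with probability $1-p$, with a reward drawn from $\nu_{\theta^\circ}$. Otherwise it pays $r$ and moves to a uniformly chosen state.
\end{itemize}
The Bellman equation is solved by $Q^*(x_\pm,\st)=q^*\pm c$ and $Q^*(x_\pm,\go)=q^*$. The unique optimal policy plays $\st$ in $x_+$ and $\go$ in $x_-$. We set $\theta^{\rm in}(x_\pm,\go)=\theta^1$ and $\theta^{\rm in}(x_\pm,\st)=\theta^\pm$.

\paragraph{Confinement.}
Let $\epsilon>0$ be small in terms of all the preceding choices. By taking $C\ge\epsilon^{-2}$ we may assume that $\alpha_t\le\epsilon$ for all $t$ and that $\|\theta_0-\theta^{\rm in}\|\le\epsilon$. With $\|\cdot\|_\pm$ the norm of \eqref{eq:lyap} at $\theta^\pm$, define
\[
Z_t=\operatorname{dist}(\theta_t(x_+,\go),B_0)^2+\|\theta_t(x_+,\go)-\theta_t(x_-,\go)\|^2+\sum_\pm\|\theta_t(x_\pm,\st)-\theta^\pm\|_\pm^2 .
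\]
Let $t^\dagger$ be the first $t$ with $Z_t>\epsilon^2$. Before $t^\dagger$, both $\go$ parameters lie in $B$, and their expected increments are given by the same field $\ba_tG_\eta$. Both $\st$ parameters lie in $B'$, in the range of validity of \eqref{eq:lyap} for $\theta^\pm$.

Bound the first term of $Z_{t+1}$ by the squared distance to the projection of $\theta_t(x_+,\go)$ on $B_0$, and expand all squares. By \eqref{eq:lyap} and \eqref{eq:mono}, the linear terms have nonpositive conditional expectation. So the conditional expectation of $Z_{t+1}$ is at most $Z_t+C_1\alpha_t^2$ for $t<t^\dagger$. The maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{eq:ville}
\mathbb P(t^\dagger<\infty)\le\epsilon^{-2}\Bigl(Z_0+C_1\sum_t\alpha_t^2\Bigr),\qquad Z_0=O(\|\theta_0-\theta^{\rm in}\|^2).
\end{equation}
The event $\{t^\dagger=\infty\}$ is contained in $\mathcal B$.

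\paragraph{The greedy policy.}
Let $Y_t^\pm=Q_t(x_\pm,\go)-Q_t(x_\pm,\st)$, and let $1+\sigma_t$ be the number of states in which $\pi_t$ plays $\go$. Put
\[
w_t=(1-p)\,D(\theta_t(x_+,\go),\nu_{\theta^\circ})+p\,(d_0+d_1)/2 .
\]
We check the hypotheses of Lemma~\ref{le:band} on $\{t^\dagger=\infty\}$. We have $Y_t^--Y_t^+=2c+O(\epsilon)$ and $Y_0^+\ge4c-O(\epsilon)$. This gives (a) and the initial condition. Condition (b) holds by the choice of $\Lambda$.

The expected first-order increment of $Q_t(x_\pm,\go)$, divided by $\ba_t$, is
\[
(1-p)\,D(\theta_t(x_\pm,\go),\nu_{\theta^\circ})+\frac p2\sum_{x'}d\bigl(\theta_t(x_\pm,\go),\theta_t(x',\pi_t(x'))\bigr).
\]
This differs from $w_t+J\sigma_t$ by at most $J/16+O(\epsilon)$. The corresponding quantity for $\st$ is $O(\epsilon)$, and the Taylor remainders are $O(\epsilon\ba_t)$. So the recursion in (c) holds with $|e_t^\pm|\le J/8$, where $n_t^\pm$ is the centred first-order increment and $|n_t^\pm|=O(\alpha_t)$.

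For each sign and each set $E$, the sums of $n_t^\pm\ind\{\sigma_t\in E,\ t<t^\dagger\}$ form a martingale. By Doob's inequality, all these martingales stay in $[-c/2,c/2]$ except with probability $O(\sum\alpha_t^2)$. Then (c) holds. Since $\pi_t$ can be optimal only when $\sigma_t=0$, the lemma gives $\operatorname{freq}\le\delta$. With \eqref{eq:ville}, this proves the probability bound. If $Q_t\to Q^*$, then $\operatorname{freq}=1$, which is excluded when $\delta<1$.

\paragraph{Unbiased rules.}
On $\mathcal B$ the martingale part of $\theta_t$ converges almost surely. Suppose that $\theta_t\to\theta_\infty$, with means $Q_\infty$. For each pair, the series $\sum_t\ba_t\psi(\theta_t(x,a),(\mathcal T\eta_t)^{(x,a)})$ then converges. Let $\eta$ be a weak limit point of the $\ba_t$-weighted averages of $(\mathcal T\eta_t)^{(x,a)}$. Since $\sum\ba_t=\infty$, we get $\psi(\theta_\infty(x,a),\eta)=0$. The mean of $\eta$ is $(TQ_\infty)(x,a)$. Unbiasedness gives $Q_\infty=TQ_\infty$, so $Q_\infty=Q^*$, a contradiction. \qed

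\section{Proof of Theorem~\ref{th:qr}}

\paragraph{The MDP.}
Let $b>0$ be small in terms of $\gamma$ and $\delta$, and put
\[
p=b^4,\qquad\kappa=\gamma/6,\qquad c=p\kappa b,\qquad\epsilon=p^2 .
\]
We take $N\ge1/\epsilon$ and $h\le\epsilon$. By taking $C\ge\epsilon^{-2}$ we may assume $\alpha_t\le\epsilon$. In this proof, the constants in $O(\cdot)$ depend only on $\gamma$. The numbers $\ba_t$ and durations are defined as above.

Let $\mu$ have density $1/6$ on $[-2,0]$ and $2/3$ on $[0,1]$, and let $F$ be its distribution function. For $Z\sim\mu$ we have $\E(Z)_+=\E(-Z)_+=1/3$, so $\mu$ has mean zero. Put $z_i=F^{-1}(\tau_i)$. Let $f_i=2/3$ if $z_i>0$ and $f_i=1/6$ otherwise. The states are $x_+,x_-,x_0$.
\begin{itemize}
\item In $x_\pm$, action $\st$ ends the episode with reward $\pm c$. Action $\go$ ends it with probability $1-p$, with a reward drawn from $\mu$. Otherwise it pays $0$ and moves to $x_+$ or $x_-$ uniformly.
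\item In $x_0$, action $\st$ ends the episode with reward $\gamma/7$. Action $\go$ pays $0$ and moves to $x_+$.
\end{itemize}
Here $Q^*(x_\pm,\go)=p\gamma c/(2-p\gamma)\in(0,c)$ and $Q^*(x_0,\go)=\gamma c$. The unique optimal policy plays $\go$ in $x_-$ only. Let $1+\sigma_t$ be the number of states among $x_+,x_-$ in which $\pi_t$ plays $\go$.

\paragraph{Step 1: the noise.}
We use only the following facts about $\psi_i$. It is a nondecreasing function of $z-\theta^i$, equal to $\tau_i$ above $h$ and to $\tau_i-1$ below $-h$. By induction, all targets are supported in $[-2,1]$ and all atoms stay in $[-2-2\epsilon,1+2\epsilon]$. Likewise, the atoms of a $\st$ action stay within $2\epsilon$ of the segment from $0$ to its reward.

Call an index $i$ \emph{good} if, for all six pairs, the martingale part of $\theta_t^i$ stays in $[-\epsilon,\epsilon]$ forever. By Doob's inequality, $i$ is bad with probability at most $6\epsilon^{-2}\sum\alpha_t^2$. By Markov's inequality, at most $\epsilon N$ indices are bad, except with probability $6\epsilon^{-3}\sum\alpha_t^2$.

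The atoms $\theta_t^i(x_+,\go)$ and $\theta_t^i(x_-,\go)$ have the same nonincreasing drift function. So their squared difference, averaged over $i$, grows by at most $4\alpha_t^2$ in conditional expectation. As in \eqref{eq:ville}, except with probability $4\epsilon^{-2}\sum\alpha_t^2$,
\begin{equation}\label{eq:sync}
|Q_t(x_+,\go)-Q_t(x_-,\go)|\le\epsilon\qquad\text{for all }t .
\end{equation}
We work on these two events, and the rest of the proof is deterministic. When we compare a good atom with a noiseless recursion, we first subtract its martingale part. This changes the atom, and any Lipschitz drift evaluated at it, by $O(\epsilon)$.

\paragraph{Step 2: the initial transient.}
The drift of an atom $\theta=\theta_t^i(x_\pm,\go)$, per unit of duration, is
\begin{equation}\label{eq:atom}
\tau_i-F(\theta)+p\bigl(F(\theta)-G^i_t(\theta)\bigr)+O(\epsilon).
\end{equation}
Here $G^i_t(\theta)$ lies between the masses that the expected non-terminal target gives to $(-\infty,\theta-h)$ and to $(-\infty,\theta+h]$. At a cost $O(\epsilon)$, we may replace $F$ by the function $\bar F$ that extends its two linear pieces to the two half-lines.

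Put $R_t(f)=\prod_{k<t}(1-f\ba_k)$. The maps $\theta\mapsto\theta+\ba_t(\tau_i-\bar F(\theta))$ are $(1-\ba_t/6)$-Lipschitz, and their orbit from $0$ is $z_i(1-R_t(f_i))$. Hence, for good $i$ and all $t$,
\begin{equation}\label{eq:orbit}
\theta_t^i(x_\pm,\go)=z_i\bigl(1-R_t(f_i)\bigr)+O(p).
\end{equation}
Let $t_0$ be the first $t$ with $R_t(1/6)\le\sqrt p$. Then $R_{t_0}(1/6)\ge\sqrt p/2$, and $[0,t_0)$ has duration at least $1$. Bernoulli's inequality gives $R_t(2/3)\le R_t(1/6)^4$.

By time $t_0$, each good atom of $(x_\pm,\st)$ with $2c<\tau_i<1-2c$ has come within $2\epsilon$ of $\pm c$, and it stays there. The other atoms form a fraction $O(c)$ and have size $O(c)$. Thus
\begin{equation}\label{eq:stop}
Q_t(x_\pm,\st)=\pm c+O(p^2)\qquad\text{for }t\ge t_0 .
\end{equation}

\paragraph{Step 3: reduction to two variables.}
Let $t\ge t_0$. By \eqref{eq:orbit}, the distribution function of the atoms of $(x_\pm,\go)$ is $F+O(\sqrt p)$, uniformly. For $|z|>2c$ this gives
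\[
G^i_t(z)=G^{\sigma_t}(z)+O(\sqrt p),\qquad G^\sigma(z)=\frac{1+\sigma}2F(z/\gamma)+\frac{1-\sigma}2\ind\{z>0\}.
\]
Integration by parts gives
\[
\int_0^1(F-G^\sigma)\,dz=-\int_{-2}^0(F-G^\sigma)\,dz=\kappa(1+\sigma)-\frac13 .
\]
Define
\[
U_t=\frac1N\sum_{i\text{ good},\,z_i>0}\theta^i_t(x_+,\go),\qquad L_t=-\frac1N\sum_{i\text{ good},\,z_i\le0}\theta_t^i(x_+,\go).
\]
By \eqref{eq:orbit}, a good atom has the sign of $z_i$ and modulus above $2c$, unless $z_i=O(p)$. For such an atom, the drift \eqref{eq:atom} equals
\[
f_i(z_i-\theta)+p\bigl(F(z_i)-G^{\sigma_t}(z_i)\bigr)+O(p^{3/2}).
\]
The remaining good indices form a fraction $O(p)$, and for them the same formula holds with error $O(p)$. Now average over $i$. Replacing sums by integrals costs $O(\epsilon)$. With $M=\frac13+p(\kappa-\frac13)$, the drifts of $U_t$ and $L_t$ are
\[
\tfrac23(M+p\kappa\sigma_t-U_t)+O(p^{3/2})\qquad\text{and}\qquad\tfrac16(M+p\kappa\sigma_t-L_t)+O(p^{3/2}).
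\]
Their martingale parts are bounded by $\epsilon$. Put $u_{t_0}=(U_{t_0}-M)/(p\kappa)$ and $v_{t_0}=(L_{t_0}-M)/(p\kappa)$, and define
\begin{equation}\label{eq:uv}
u_{t+1}=u_t+\tfrac23\ba_t(\sigma_t-u_t),\qquad v_{t+1}=v_t+\tfrac16\ba_t(\sigma_t-v_t),\qquad y_t=u_t-v_t .
\end{equation}
These recursions contract, so $U_t=M+p\kappa u_t+O(p^{3/2})$ and $L_t=M+p\kappa v_t+O(p^{3/2})$ for all $t\ge t_0$. By \eqref{eq:sync}, $Q_t(x_\pm,\go)=p\kappa(y_t+O(b^2))$. Comparing with \eqref{eq:stop}, we obtain
\begin{equation}\label{eq:relay}
\pi_t(x_+)=\begin{cases}\go&\text{if }y_t>2b,\\ \st&\text{if }y_t<b/2,\end{cases}\qquad
\pi_t(x_-)=\begin{cases}\go&\text{if }y_t>-b/2,\\ \st&\text{if }y_t<-2b.\end{cases}
\end{equation}
In terms of $\zeta_t=v_t-y_t/3$, the recursions \eqref{eq:uv} read
\begin{equation}\label{eq:lien}
\zeta_{t+1}-\zeta_t=\tfrac29\ba_ty_t,\qquad y_{t+1}-y_t=\ba_t\Bigl(\tfrac12(\sigma_t-\zeta_t)-\tfrac56y_t\Bigr).
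\end{equation}

\paragraph{Step 4: the oscillation.}
Call a step a \emph{positive launch} if $y>2b$, $v\le0$ and $|1-u|\le1-v$. A \emph{negative launch} is defined by changing the signs of $u$ and $v$. By \eqref{eq:orbit}, $u_{t_0}=O(1)$ and $v_{t_0}\le-1/(6\kappa\sqrt p)+O(1)$. So $t_0$ is a positive launch. We show that a positive launch, with values $(u',v')$, leads to a negative launch in three phases.

\emph{Phase A} lasts while $1-v\ge4b$. We claim that $y>2b$, and hence $\sigma=1$, throughout. Suppose that this has held so far, and let $R$ be the product of the factors $1-\ba_k/6$ since the launch. Then $1-v=(1-v')R$. Also $1-u$ has the sign of $1-u'$, and $|1-u|\le|1-u'|R^4$. If $u'\ge1$, then $y\ge1-v\ge4b$. Otherwise
\[
y\ge(1-v')R-(1-u')R^4 .
\]
The right side is concave in $R$. It exceeds $2b$ at $R=1$ and at $R=4b/(1-v')$, hence in between. This proves the claim.

At the end of the phase $R<4b$, so its duration is at least $\ell:=5\log\frac1{4b}$. At that time $3b\le1-v<4b$ and $|1-u|\le(1-v)R^3\le b$. Hence $y\ge2b$ and $\zeta\ge1-6b$.

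\emph{Phase B} lasts while $y\ge b/2$. By \eqref{eq:lien}, $\zeta$ increases at rate at least $b/9$, while $\zeta\le v\le1$. So the duration is at most $55$. At the end $0<y<b/2$ and $1-6b\le\zeta\le1$.

\emph{Phase C} lasts while $-2b\le y<b/2$. Here $\sigma\le0$. By \eqref{eq:lien}, $y$ decreases at rate at least $1/4$ as long as $\zeta\ge3/4$, and $\zeta$ moves at rate $O(b)$. So $y$ falls below $-2b$ within a duration $11b$. At that time $u$ and $v$ equal $1+O(b)$ and $u<v$. This is a negative launch.

The recursions \eqref{eq:uv} and the constraints that \eqref{eq:relay} puts on $\sigma$ are invariant under a change of sign. Positive and negative launches therefore alternate forever. In each Phase A the policy is suboptimal, since $\sigma=\pm1$. Thus $\operatorname{freq}\le56/\ell\le\delta$ for small $b$. Moreover, $Q_t(x_+,\go)$ is infinitely often above $c$ and infinitely often below $-c$. This proves (i).

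\paragraph{Step 5: the error in $x_0$.}
During Phases A and B of a negative launch, $\pi_t(x_+)=\st$. A good atom of $(x_0,\go)$ then has drift $\tau_i$ below $-2c$ and drift $\tau_i-1$ above $2c$. These phases have duration at least $\ell$. So if $3/\ell\le\tau_i\le1-3/\ell$, the atom is $O(c)$ at their end. After Phase C, at the next positive launch, it is $O(b)$.

In the Phase A that follows, $\pi_t(x_+)=\go$, and the drift of this atom at position $\theta$ is $\tau_i-F(\theta/\gamma)+O(\sqrt p)$. The maps $\theta\mapsto\theta+\ba_t(\tau_i-F(\theta/\gamma))$ are nonexpansive. Comparing with their orbit from $0$, the atom equals
\[
\gamma z_i\bigl(1-e^{-f_is/\gamma}\bigr)+O(b)
\]
after a duration $s\le4$. Take the first step with $s\ge3\gamma$ and average over $i$. For small $b$,
\[
Q_t(x_0,\go)=\frac\gamma3\bigl(e^{-1/2}-e^{-2}\bigr)+O(b+1/\ell)>0.15\,\gamma>\frac\gamma7+2\epsilon\ge Q_t(x_0,\st).
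\]
So $\pi_t(x_0)=\go$. Both $Q_t(x_0,\go)-Q^*(x_0,\go)$ and $V^*(x_0)-V^{\pi_t}(x_0)$ are then at least $\gamma/7-\gamma c\ge\gamma/8$. This happens after every negative launch, which proves (ii). \qed

\section{Proof of Theorem~\ref{th:os}}

For a table $Q$ and a pair $(x,a)$, let $Y_Q=r+\gamma\max_{a'}Q(x',a')$. Let $z_i^-(Q)$ and $z_i^+(Q)$ be its smallest and largest $\tau_i$-quantiles, and put $(T^\pm Q)(x,a)=\frac1N\sum_iz_i^\pm(Q)$. The operators $T^\pm$ are monotone and satisfy $T^\pm(Q+s)\le T^\pm Q+\gamma s$ for constants $s\ge0$. They are therefore $\gamma$-contractions. They preserve $I$-valued tables, so their fixed points $Q^\pm$ are $I$-valued. By \eqref{eq:bias}, $\|Q^\pm-TQ^\pm\|_\infty\le|I|/(2N)$, and hence
\[
\|Q^\pm-Q^*\|_\infty\le\frac{|I|}{2N(1-\gamma)} .
\]
It remains to show that $Q^-\le\liminf Q_t$ and $\limsup Q_t\le Q^+$.

An atom moves up only if it is at most its target, and down only if it exceeds its target. Each move has size at most $1$. So the atoms never leave an interval $[-B,B]$ that contains their initial values and satisfies $(1-\gamma)B\ge1+\sup|r|$. In particular $\overline Q=\limsup Q_t$ is finite. By Assumption~\ref{as:rm}, the martingale part of every atom converges almost surely.

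Fix such a path and $\epsilon>0$. Eventually $Q_t\le\overline Q+\epsilon$. From then on, whenever $\theta_t^i(x,a)>z_i^+(\overline Q)+2\epsilon$, the drift of this atom is at most
\[
\tau_i-\mathbb P_{(r,x')\sim P(\cdot|x,a)}\bigl(Y_{\overline Q}\le z_i^+(\overline Q)+\epsilon\bigr)<0 .
\]
Lemma~\ref{le:drift} gives $\limsup_t\theta^i_t(x,a)\le z_i^+(\overline Q)+2\epsilon$. Letting $\epsilon\to0$ and averaging over $i$ yields $\overline Q\le T^+\overline Q$. Iterating $T^+$ gives $\overline Q\le Q^+$. The lower bound is symmetric. \qed

\end{document}
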